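\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}

\title{Christoffel-Darboux Asymptotics and Density Recovery\\ on Random Analytic Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limit of the Christoffel-Darboux (CD) polynomial of a measure is governed by the equilibrium measure of its support. A non-algebraic analytic submanifold of $\R^n$ has no equilibrium measure in the usual sense. We find the limit when the submanifold is random: a closed analytic Riemannian manifold $(M,g)$ of dimension $m<n$ is embedded by a Gaussian series of Laplace eigenfunctions whose coefficients decay at a sufficiently small exponential rate.

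The following statements hold almost surely. The last three hold at almost every point, for densities that are continuous and positive on the whole manifold. (i) The polynomials of degree at most $d$ approximate the span of the first $\binom{n+d}{n}$ eigenfunctions, up to a polynomially small fraction of its dimension. (ii) The normalized CD polynomial converges to the ratio of the normalized volume of $g$ to the measure, and the CD kernel has a Bessel scaling limit, locally in $L^2$. Since $g$ is arbitrary, every positive analytic probability density occurs as the equilibrium density of arbitrarily small deformations of a given manifold. (iii) The mollified CD kernel with a local support mollifier of resolution $\epsilon\to0$ recovers the density if and only if $\epsilon\,d^{n/m}\to\infty$, with an explicit transition profile. (iv) Algebraic mollifiers recover H\"older densities of order $s\le1$ at the rate $d^{-sn/m}$.
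\end{abstract}

\section{Introduction}

Let $\mu$ be a measure with compact support $X\subset\R^n$, and let $V_d\subset L^2(\mu)$ be the space of polynomials of degree at most $d$. Its reproducing kernel $K_d^\mu$ is the \emph{Christoffel-Darboux (CD) kernel}. It is computed from the moments of $\mu$, and its diagonal, the \emph{CD polynomial}, is a basic tool for recovering $\mu$ from them \cite{LPP}. If $\mu$ has a density $f$, the expected asymptotic formula is
\begin{equation}\label{eq:classical}
\lim_{d\to\infty}\frac{K_d^\mu(x,x)}{\dim V_d}=\frac{\omega(x)}{f(x)},
\end{equation}
where $\omega$ is the density of the \emph{equilibrium measure} of $X$. Under suitable regularity assumptions:
\begin{itemize}
\item On the real line, \eqref{eq:classical} holds almost everywhere \cite{MNT,Totik}, and the rescaled kernel tends to the sine kernel \cite{Lubinsky}.
\item In several variables, it holds pointwise on model sets such as the ball, the simplex and the sphere \cite{KL,LPP}. It holds in the weak sense on regular compact subsets of $\R^n$ and on real algebraic varieties \cite{BBW,BO}. See \cite{Huang} for recent work on scaling limits.
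\end{itemize}

The factor $\omega$ is rarely computable. Lasserre \cite{Lasserre} removed it by replacing point evaluation with a local average. Bentancur, Henrion and Velasco \cite{BHV} developed this idea into the \emph{mollified CD (MCD) kernel} on algebraic varieties. They obtained rates of density recovery in $\R^n$ and on the sphere, where polynomials are sums of Laplace eigenfunctions.

A typical analytic submanifold of $\R^n$ is outside the scope of these results. It is pluripolar, so its equilibrium measure in $\C^n$ is undefined. It is Zariski dense, so there is no smaller variety to work in. Its extremal function is not even locally bounded on its own complexification \cite{Sadullaev}. The literature on polynomials restricted to such sets concerns inequalities and zero estimates. Coman and Poletsky \cite{CP} prove Bernstein and Markov inequalities on graphs of entire functions, Izumi \cite{Izumi} studies orders of vanishing at generic points, and Comte and Yomdin \cite{CY} prove polynomial B\'ezout bounds for random power series. We know of no earlier analogue of \eqref{eq:classical} for generic non-algebraic manifolds.

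This paper proves one, and shows what mollification achieves in that setting. We embed a closed analytic Riemannian manifold $(M,g)$ of dimension $m<n$ in $\R^n$ by the Gaussian eigenfunction series of Definition~\ref{def:model}. This includes arbitrarily small random deformations of any given closed analytic submanifold. Put $N_d=\binom{n+d}{n}$. The results hold almost surely, for measures with a continuous positive density on the whole manifold, and are of three kinds.
\begin{enumerate}
\item \emph{Polynomials are asymptotically eigenfunctions} (Theorem~\ref{thm:spectral}). The squared Hilbert-Schmidt distance between the projections onto $V_d$ and onto the first $N_d$ eigenfunctions of $g$ is $O(N_dd^{-\delta})$ for some $\delta>0$. Thus the special feature of the sphere holds asymptotically on every $(M,g)$.
\item \emph{An equilibrium measure exists} (Theorem~\ref{thm:CD}). Formula \eqref{eq:classical} holds almost everywhere, with $\omega$ the normalized volume density of $g$, and the kernel has a Bessel scaling limit, locally in $L^2$. The metric $g$ need not be related to the metric induced from $\R^n$. Consequently no $C^\infty$ approximation of the support, however accurate, allows one to predict $\omega$ (Corollary~\ref{cor:any}).
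\item \emph{Mollification removes $\omega$, with a sharp threshold} (Theorems~\ref{thm:MCD} and~\ref{thm:rate}). At almost every point, the estimator of \cite{BHV} with a local support mollifier of resolution $\epsilon\to0$ is consistent exactly when $\epsilon\,d^{n/m}\to\infty$. We compute its limit at the critical scale, and obtain the rate $d^{-sn/m}$ with algebraic mollifiers for H\"older densities of order $s\le1$.
\end{enumerate}

The proof of the first result borrows several ideas. The approximation of a relative extremal function by a finite holomorphic map comes from the work of Nivoche \cite{Nivoche} and Poletsky \cite{Poletsky} on Kolmogorov's entropy problem. Solving an interpolation problem by cutting a set of exponents is a method of Dumnicki \cite{Dumnicki} and Draisma \cite{Draisma}. Lower bounds for determinants in the coefficients of a random series appear in \cite{CY}.

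Section~\ref{sec:setting} defines the model and the kernels. Section~\ref{sec:spectral} compares polynomials with eigenfunctions, and Section~\ref{sec:density} treats the CD kernel and density recovery. Appendix~\ref{app:lattice} proves an interpolation lemma. Appendix~\ref{app:facts} states the published results that we use.

\section{Mollified kernels on random analytic manifolds}\label{sec:setting}

Fix integers $1\le m<n$. Let $M$ be a compact connected real-analytic manifold of dimension $m$ without boundary, with a real-analytic Riemannian metric $g$ and volume measure $v$. Let $e_1,e_2,\dots$ be a real orthonormal basis of $L^2(v)$ of Laplace eigenfunctions, with eigenvalues $\kappa_j^2$, where $0=\kappa_1\le\kappa_2\le\cdots$. Write $E_R$ for the span of the $e_j$ with $\kappa_j\le R$, and $S_R$ for the orthogonal projection onto $E_R$ and for its kernel. With $|\mathscr B^m|$ the volume of the unit ball of $\R^m$, put
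\[
c_g=\frac{|\mathscr B^m|\,v(M)}{(2\pi)^m},\qquad N_d=\binom{n+d}{n},\qquad R_d=\Big(\frac{N_d}{c_g}\Big)^{1/m}\asymp d^{n/m}.
\]
By Weyl's law, $\dim E_{R_d}=N_d+O(N_d/R_d)$.

For $\tau\ge0$ let $\mathscr H_\tau$ be the Hilbert space with norm
\[
\|u\|_\tau^2=\sum_j e^{2\tau\kappa_j}(1+\kappa_j)^{2m}|\langle u,e_j\rangle|^2 .
\]
There is $\tau_0=\tau_0(M,g)>0$ such that, for $0<\tau<\tau_0$, the space $\mathscr H_\tau$ is a Banach algebra of holomorphic functions on the Grauert tube $M_\tau=\{\rho<\tau\}$; see Appendix~\ref{app:facts}.

\begin{definition}\label{def:model}
Fix $\tau\in(0,\tau_0)$, $\sigma>0$, $\gamma>3m/2$ and a map $F_0:M\to\R^n$ with components in $\mathscr H_\tau$. Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors in $\R^n$, and set
\begin{equation}\label{eq:model}
F=F_0+\sigma\sum_j e^{-\tau\kappa_j}(1+\kappa_j)^{-\gamma}\,\xi_j\,e_j .
\end{equation}
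When $F$ is an embedding, we call $\calZ=F(M)$ a random analytic manifold and identify it with $M$. We denote by $\lambda$ its Euclidean surface measure, and by $\omega$ the density of $v/v(M)$ with respect to $\lambda$.
\end{definition}

The condition on $\gamma$ ensures that $F\in\mathscr H_\tau^n$ almost surely. We let $V_d$ be the space of functions $P\circ F$ with $P$ a real polynomial of degree at most $d$.

\begin{definition}
Let $\mu=f\lambda$, with $f$ continuous and positive on $\calZ$. For a nonzero $\phi\in L^2(\lambda)$, the MCD density estimator with mollifier $\phi$ is
\[
\calD_d^\mu(\phi)=\frac{1}{\|\phi\|_{L^2(\lambda)}^2}\iint\phi(y)\phi(z)K_d^\mu(y,z)\,d\lambda(y)\,d\lambda(z).
\]
\end{definition}

The double integral is the diagonal of the MCD kernel of \cite{BHV}. When $\phi$ is concentrated at $x$, the quotient is their estimator of $1/f(x)$. It is unchanged when $\phi$ is multiplied by a constant, so we do not normalize mollifiers. We need the following properties, which are essentially in \cite{BHV}.

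\begin{lemma}\label{lem:basic}
The quantity $\calD_d^\mu(\phi)$ is nondecreasing in $d$ and is at most $\int\phi^2f^{-1}d\lambda\big/\int\phi^2d\lambda$. If $\phi\in V_d$, it is at least $\int\phi^2d\lambda\big/\int\phi^2f\,d\lambda$.
\end{lemma}

\begin{proof}
The double integral is the squared norm of the $L^2(\mu)$-projection of $\phi/f$ onto $V_d$. This gives the first two claims. For the third, project onto the line spanned by $\phi$.
\end{proof}

\subsection{Examples}

\begin{example}[Small deformations]\label{ex:deform}
Let $M\subset\R^n$ be a submanifold as above, for instance a sphere, and let $g$ be any analytic metric on it. The inclusion $F_0$ lies in $\mathscr H_\tau^n$ for small $\tau$. As $\sigma\to0$, the map $F$ tends to $F_0$ in $C^\infty$ almost surely, so it is an embedding with probability tending to one.
\end{example}

\begin{example}[Closed curves]
For $M=\R/2\pi\Z$, the map \eqref{eq:model} is a random Fourier series, $E_R$ consists of trigonometric polynomials, and $R_d=N_d/2$. For a plane curve, Theorem~\ref{thm:spectral} compares algebraic degree $d$ with trigonometric degree $(d+1)(d+2)/4$.
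\end{example}

\begin{remark}
Since $F_0$ is arbitrary, the maps excluded by our theorems form a null set for every translate of a fixed Gaussian measure on $\mathscr H_\tau^n$. This is the notion of prevalence of \cite{HSY}.
\end{remark}

\section{Polynomials and eigenfunctions}\label{sec:spectral}

In this section $F$ need not be an embedding. Let $\calP_d$ be the space of polynomials of degree at most $d$ on $\C^n$, with the $\ell^2$ norm of the coefficients. Write $N=N_d$ and $R=R_d$, and put
\[
q=(R/d)^{1/(2m+1)},\qquad \eta=q^{-1/(5n)},\qquad \delta=\frac{n-m}{5mn(2m+1)},
\]
so that $\eta\asymp d^{-\delta}$. The letters $c,C$ denote positive constants independent of $d$ and $q$. For every $C$ and all large $d$,
\begin{equation}\label{eq:scales}
Cq\le Cdq^{2m}=\frac{CR}{q}\le\frac{CR\log q}{q}\le\eta^4R .
\end{equation}

Let $E'=E_{(1-2\eta)R}$, with the norm $\|\cdot\|_\tau$, and let $S'$ be the projection onto it. Then $N-C\eta N\le\dim E'\le N$ for large $d$, and
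\begin{equation}\label{eq:low}
\|S'u\|_\tau\le CR^me^{(1-2\eta)\tau R}\sup_M|u| .
\end{equation}
For a continuous map $G:M\to\C^n$ we study the operator
\[
B(G):\calP_d\to E',\qquad B(G)P=S'(P\circ G).
\]
Our aim is to show that nearly all singular values of $B(F)$ are at least $e^{-o(R)}$. We first construct one map with this property, and then transfer the property to $F$. Both steps use the following observation.
\begin{quote}
$(\ast)$ Let $T>0$. Suppose that a matrix has norm at most $e^T$ and an $r\times r$ minor of modulus at least $e^{-TN}$, where $r\le N$. Then at least $r-2\eta N$ of its singular values are at least $e^{-T/\eta}$.
\end{quote}
Indeed, the minor is bounded by the product of the $r$ largest singular values. If $\ell$ of these are smaller than $e^{-T/\eta}$, then $-TN\le TN-\ell T/\eta$.

\subsection{A finite map of nearly minimal degree}

On $\C^m$ we use the maximum norm. Fix $\tau_1\in(\tau,\tau_0)$.

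\begin{lemma}[Finite map]\label{lem:finite}
For every large $q$ there are a number $\tau'$ with $1/q\le\tau'-\tau\le C\log q/q$, and holomorphic maps $\pi:M_{\tau_1}\to\C^m$ and $y:M_{\tau_1}\to\C$ with $|y|\le1$, such that:
\begin{enumerate}
\item $|\pi|\le e^{q(\rho-\tau)-1}$ everywhere, and $|\pi|>2$ on $\{\rho=\tau'\}$.
\item The zeros $z_1,\dots,z_J$ of $\pi$ in $M_{\tau'}$ are simple, and $J\le(1+C\log q/q)\,m!\,c_g\,q^m$.
\item $|y(z_i)-y(z_j)|\ge e^{-Cq}$ for $i\ne j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Growth.} Let $(u_j)$ be the orthonormal basis in \eqref{eq:bergman}, for a tube larger than $M_{\tau_1}$. Put $\pi^0=\sum_j\zeta_ju_j$, with independent standard complex Gaussian vectors $\zeta_j\in\C^m$. Apply Markov's inequality to the integral of $|\pi^0|^2e^{-2q\rho}$ over an intermediate tube, and then Cauchy's estimates on balls of radius $1/q$. With probability at least $3/4$, the map $\pi^0$ and its first two derivatives are bounded by $q^{C_1}e^{q\rho}$ on a fixed neighborhood of $\overline{M_{\tau_1}}$.

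Let $\tau'\in[\tau,\tau_1]$. The hypersurface $\{\rho=\tau'\}$ has an $\varepsilon$-net of at most $C\varepsilon^{1-2m}$ points. By the lower bound in \eqref{eq:bergman}, at each net point
\[
\mathbb P\big(|\pi^0|\le\varepsilon q^{C_1+1}e^{q\tau'}\big)\le(\varepsilon q^C)^{2m}.
\]
These probabilities add up to less than $1/4$ if $\varepsilon=q^{-C_2}$, with $C_2$ large and independent of $\tau'$. In view of the derivative bound, some realization satisfies both the upper bounds and $|\pi^0|\ge q^{-C_2}e^{q\tau'}$ on the whole hypersurface. Fix such a realization for
\[
\tau'=\tau+(C_1+C_2+1)\frac{\log q}{q}.
\]

By the area formula, the image under $\pi^0$ of $\{z\in M_{\tau_1}:|\det d\pi^0|<c_0\}$ has measure at most $Cc_0^2$. For a small constant $c_0$ we can therefore choose $t_0$ outside this image with $|t_0|\le1$. Then
\[
\pi=\frac{\pi^0-t_0}{2q^{C_1}e^{q\tau+1}}
\]
satisfies (1), and its zeros are simple. The bounds on the Jacobian and on the derivatives show that $\pi$ is injective on the ball of radius $e^{-Cq}$ about each $z_i$. Hence the $z_i$ are $e^{-Cq}$-separated.

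\medskip\noindent
\emph{Step 2: Counting the zeros.} The function $w=q^{-1}\log|\pi|$ is plurisubharmonic, is at most $\rho-\tau$, and is positive on $\{\rho=\tau'\}$. Put $\theta=2(\tau'-\tau)/(\tau_1-\tau')$. Let $\tilde w=w$ on $M_{\tau'}$, and $\tilde w=\max\{w,(1+\theta)(\rho-\tau')\}$ elsewhere. Then $\tilde w$ is plurisubharmonic and equals $(1+\theta)(\rho-\tau')$ near $\{\rho=\tau_1\}$. By Stokes' theorem and \eqref{eq:mass}, its total Monge-Amp\`ere mass is $(1+\theta)^mm!\,c_g$. Each $z_i$ carries the mass $q^{-m}$, which proves (2).

\medskip\noindent
\emph{Step 3: Separating the zeros.} Fix a holomorphic embedding $\iota$ of the Stein manifold $M_{\tau_0}$ into some $\C^\nu$, with $\iota(M_{\tau_1})$ in the Euclidean unit ball. With positive probability, a random linear form of norm one has modulus at least $cJ^{-1}\|\iota(z_i)-\iota(z_j)\|$ on every difference $\iota(z_i)-\iota(z_j)$. Its composition $y$ with $\iota$ satisfies (3).
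\end{proof}

\subsection{Construction of one good map}

\begin{lemma}[A good map]\label{lem:example}
For every large $d$ there is a complex-valued $G\in\mathscr H_\tau^n$, with $\|G\|_\tau\le e^{Cq^{2m}}$, such that at least $N-C\eta N$ singular values of $B(G)$ are at least $e^{-3\eta^3R}$.
\end{lemma}

\begin{proof}
Take $\pi$ and $y$ from Lemma~\ref{lem:finite}, and put
\[
D=\{z\in M_{\tau'}:|\pi|<2\},\qquad D_1=\{z\in D:|\pi|\le1\}.
\]
Then $D_1\supset M_{\tau+1/q}$, and $|\pi|\le e^{-q\tau}$ on $M$. The map $\pi$ is proper from $D$ to the polydisc $\{|t|<2\}$. Its fibers are finite because the tube is Stein, so it is a branched covering with $J$ sheets. Below, fibers are taken in $D$ and counted with multiplicity. The polynomial
\[
W(t,Y)=\prod_{z\in\pi^{-1}(t)}(Y-y(z))
\]
is monic of degree $J$ in $Y$. Its coefficients are holomorphic in $t$, and the sum of their moduli is at most $2^J$.

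\medskip\noindent
\emph{Step 1: A family of algebras.} Put $k=\lfloor(1-\eta)R/q\rfloor$ and $\calT=\C[t_1,\dots,t_m]/(t_1,\dots,t_m)^k$. For $|s|\le1$ let
\[
\calA_s=\calT[Y]/(W(st,Y)).
\]
Let $\ell_1,\dots,\ell_J$ be the Lagrange polynomials of the nodes $y(z_i)$. The sum of the moduli of their coefficients is at most $e^{CqJ}$. The elements $t^\beta\ell_i(Y)$ with $|\beta|<k$ form a basis of every $\calA_s$, which we declare orthonormal.

For $s=0$ the $\ell_i$ are orthogonal idempotents. Thus $\calA_0=\calT^J$, and the structure constants in our basis are integers.

For $s=1$, the polynomial $W$ splits near $t=0$ into distinct linear factors. By the Chinese remainder theorem, the substitution $t=\pi$, $Y=y$ identifies $\calA_1$ with the algebra of jets of order $k-1$ at $z_1,\dots,z_J$. We write $[u]\in\calA_1$ for the jet of a function $u$.

\medskip\noindent
\emph{Step 2: A large minor.} Let $\bar J\asymp q^m$ be the bound in Lemma~\ref{lem:finite}(2), rounded up. Then
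\[
\frac{\bar Jk^m}{m!}\le(1-\eta)^m\Big(1+\frac{C\log q}{q}\Big)N\le\Big(1-\frac\eta2\Big)\frac{d^n}{n!},
\]
while $\bar J^{-1/n}+k^{-1/n}=O(q^{-1/n})=o(\eta)$. So Lemma~\ref{lem:lattice} in Appendix~\ref{app:lattice} applies with $\bar J$ factors. Discarding the extra factors, we find $a\in\calA_0^n$ such that $P\mapsto P(a)$ maps $\calP_d$ onto $\calA_0$. In particular $\dim\calA_0\le N$.

Choose a nonzero maximal minor of this map. Let $\Delta(a,s)$ be the same minor computed in $\calA_s$, where $a$ now stands for a variable coordinate vector. It is a polynomial in $(a,s)$. Since $\Delta(\cdot,0)$ is nonzero and has integer coefficients, Parseval's identity gives a vector $a$, with all coordinates of modulus one, such that $|\Delta(a,0)|\ge1$. By the maximum principle, $|\Delta(a,s)|\ge1$ for some $s$ with $|s|=1$.

The substitution $t\mapsto t/s$ is an isomorphism $\calA_s\to\calA_1$ which multiplies each basis vector by a number of modulus one. Hence $|\Delta(a',1)|\ge1$ for some $a'$ with coordinates of modulus one. Define
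\[
G_l=\sum_{\beta,i}a'_{l\beta i}\,\pi^\beta\,\ell_i(y),\qquad l=1,\dots,n.
\]
On $D_1$ we have $|G_l|\le Ne^{CqJ}\le e^{Cq^{2m}}$. Cauchy's estimates and Theorem~\ref{thm:BdM} then give $\|G\|_\tau\le e^{Cq^{2m}}$.

\medskip\noindent
\emph{Step 3: Interpolation with bounds.} Put $\chi=\partial_YW(\pi,y)$ and consider
\[
A:\calP_d\to\calA_1,\qquad AP=[\chi\cdot P\circ G].
\]
Since $|\chi(z_i)|\ge e^{-CqJ}$, multiplication by $[\chi]$ is invertible, with determinant of modulus at least $e^{-CqJN}$. So $A$ has a maximal minor of at least this size.

For a monomial $P$, the function $\chi\cdot P\circ G$ is represented by a polynomial in $Y$ of degree at most $J(d+1)$. For $|t|\le1$, the sum of the moduli of its coefficients is at most $e^{Cdq^{2m}}$. Each step of the division by $W$ multiplies this sum by at most $2^J$. The coordinates of the remainder are the Taylor coefficients in $t$ of its values at the nodes $y(z_i)$. As $J^2\le Cq^{2m}$, it follows that $\|A\|\le e^{Cdq^{2m}}$.

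By \eqref{eq:scales} we may apply $(\ast)$ with $T=\eta^4R$. Thus $A$ has a right inverse of norm at most $e^{\eta^3R}$ on a subspace of $\calA_1$ of codimension at most $2\eta N$.

Now let $u\in E'$. Theorem~\ref{thm:BdM} gives $|u|\le C\|u\|_\tau$ on $M_\tau$, and $|u|\le Ce^{(\tau_1-\tau)R}\|u\|_\tau$ on $M_{\tau_1}$. Since $\rho$ is a maximal plurisubharmonic function off $M$, we obtain
\[
\sup_{D}|u|\le Ce^{(\tau'-\tau)R}\|u\|_\tau\le e^{\eta^4R}\|u\|_\tau .
\]
The function $\chi u$ is represented by
\[
\sum_{z\in\pi^{-1}(t)}u(z)\,\frac{W(t,Y)}{Y-y(z)},
\]
a polynomial in $Y$ of degree less than $J$ whose coefficients are holomorphic for $|t|<2$. Each coordinate of $[\chi u]$ is therefore at most $J2^J\sup_D|u|$.

We conclude that there are a subspace $U\subset E'$ of codimension at most $2\eta N$ and a linear map $u\mapsto P_u$ on $U$ such that
\[
[P_u\circ G]=[u],\qquad\|P_u\|\le e^{2\eta^3R}\|u\|_\tau .
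\]

\medskip\noindent
\emph{Step 4: The Schwarz lemma.} The error $w=P_u\circ G-u$ vanishes to order $k$ at each $z_i$, and $\sup_{D_1}|w|\le e^{3\eta^3R}\|u\|_\tau$. The function $t\mapsto\max_{\pi^{-1}(t)}\log|w|$ is plurisubharmonic and is at most $k\log|t|+O(1)$ near $0$. The maximum principle on complex lines through $0$ gives $|w|\le|\pi|^k\sup_{D_1}|w|$ on $D_1$. Hence
\[
\sup_M|w|\le e^{-\tau qk+3\eta^3R}\|u\|_\tau .
\]
Since $qk\ge(1-\eta)R-q$, inequality \eqref{eq:low} yields $\|S'w\|_\tau\le\frac12\|u\|_\tau$ for large $d$. Therefore $u\mapsto P_u$ is injective and
\[
\|B(G)P_u\|_\tau\ge\tfrac12\|u\|_\tau\ge e^{-3\eta^3R}\|P_u\|.
\]
The min-max principle completes the proof.
\end{proof}

\subsection{From one map to almost every map}

Since $\mathscr H_\tau$ is a Banach algebra, there is almost surely a finite $C_F$ such that
\begin{equation}\label{eq:algebra}
\|P\circ F\|_\tau\le C_F^d\,\|P\|\qquad(P\in\calP_d,\ d\ge1).
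\end{equation}

\begin{lemma}\label{lem:random}
Almost surely, for all large $d$, there are a real subspace $U\subset E'$ of dimension at least $N-C\eta N$ and a linear map $u\mapsto P_u$ from $U$ to the real polynomials in $\calP_d$ such that
\[
B(F)P_u=u,\qquad\|P_u\|\le e^{4\eta^2R}\|u\|_\tau .
\]
\end{lemma}

\begin{proof}
The tail $F_>=F-S_{2R}F$ almost surely satisfies $\|F_>\|_\tau\le1$ for large $d$. Condition on a tail with this property. The remaining variables form a standard Gaussian vector $\xi\in\R^p$ with $p\le CN$. In the bases of monomials and of normalized eigenfunctions, the entries of $B(F)$ are real polynomials in $\xi$ of degree at most $d$.

Let $G$ be given by Lemma~\ref{lem:example}, and put $\tilde G=S_{2R}G+F_>$. This is the value of $F$ at a complex parameter $\xi^\circ$ whose coordinates have modulus at most $e^{Cq^{2m}}$. The Sobolev inequality $\sup_M|u|\le C\|u\|_0$ gives $\sup_M|\tilde G-G|\le e^{Cq^{2m}-2\tau R}$. By \eqref{eq:scales} and \eqref{eq:low},
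\[
\|B(\tilde G)-B(G)\|\le e^{-\tau R/2}.
\]
So $B(\tilde G)$ has $r\ge N-C\eta N$ singular values that are at least $\frac12e^{-3\eta^3R}$. It has at most $4^N$ minors. By the Cauchy-Binet formula, some $r\times r$ minor $\Phi$, a polynomial in $\xi$ of degree at most $dN$, satisfies
\[
|\Phi(\xi^\circ)|\ge4^{-N}e^{-3\eta^3RN}.
\]

The orthonormal Hermite polynomials satisfy $|H_j(z)|\le(1+|z|)^j$, by their three-term recurrence. The Hermite expansion of $\Phi$ has at most $(p+1)^{dN}$ terms. Therefore
\[
|\Phi(\xi^\circ)|\le e^{Cdq^{2m}N}(\mathbb E\,\Phi^2)^{1/2}.
\]
Apply Theorem~\ref{thm:CW} with $\varepsilon=d^{-3}N^{-1}$. Outside an event of conditional probability $O(d^{-2})$ we get $|\Phi(\xi)|\ge e^{-4\eta^3RN}$. By the Borel-Cantelli lemma, almost surely $B(F)$ has such a minor for all large $d$.

By \eqref{eq:algebra} we can now apply $(\ast)$ with $T=4\eta^3R$. Let $U$ be the span of the left singular vectors with singular value at least $e^{-4\eta^2R}$, and let $u\mapsto P_u$ be the pseudoinverse.
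\end{proof}

Let $\Pi_d$ be the orthogonal projection of $L^2(v)$ onto $V_d$.

\begin{theorem}[Polynomials are asymptotically eigenfunctions]\label{thm:spectral}
Let $F$ be as in Definition~\ref{def:model}. Almost surely, the following statements hold for all large $d$.
\begin{enumerate}
\item There is a subspace $U_d\subset E_{R_d}$ of dimension at least $(1-Cd^{-\delta})N_d$ such that
\[
\min_{p\in V_d}\sup_M|u-p|\le\exp(-c\,d^{\,n/m-\delta})\,\|u\|_{L^2(v)}\qquad(u\in U_d).
\]
\item We have $\dim V_d=N_d$ and $\|\Pi_d-S_{R_d}\|_{HS}^2\le Cd^{-\delta}N_d$.
\item Let $\mu$ have a continuous positive density with respect to $v$. Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the eigenvalues of the moment matrix $(\int F^{\alpha+\beta}d\mu)_{|\alpha|,|\beta|\le d}$. Then, as $d\to\infty$,
\[
\log\varsigma_j=-2\tau\kappa_j+o(R_d),\qquad\text{uniformly for }j\le(1-Cd^{-\delta})N_d .
\]
\end{enumerate}
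\end{theorem}

\begin{proof}
$(1)$ Take $U$ from Lemma~\ref{lem:random} and put $U_d=U\cap E_{(1-3\eta)R}$. Weyl's law gives $\dim U_d\ge N-C\eta N$. For $u\in U_d$, the function $P_u\circ F-u$ is the component of $P_u\circ F$ orthogonal to $E'$. By \eqref{eq:algebra},
\[
\sup_M|P_u\circ F-u|\le Ce^{-(1-2\eta)\tau R}\,C_F^d\,e^{4\eta^2R}\,R^me^{(1-3\eta)\tau R}\|u\|_{L^2(v)}\le e^{-\tau\eta R/2}\|u\|_{L^2(v)} .
\]

$(2)$ By (1), $\dim V_d\ge\dim U_d\sim N_d$. If a nonzero polynomial vanished on $F(M)$, we would have $\dim V_d=O(d^{n-1})$. Hence $\dim V_d=N_d$. Using an orthonormal basis of $U_d$ we find $\operatorname{tr}(\Pi_dS_R)\ge(1-e^{-\tau\eta R})\dim U_d$. It follows that
\[
\|\Pi_d-S_R\|_{HS}^2=N+\dim E_R-2\operatorname{tr}(\Pi_dS_R)\le C\eta N .
\]

$(3)$ If $P\circ F$ is orthogonal to $e_1,\dots,e_{j-1}$, then \eqref{eq:algebra} gives $\|P\circ F\|_{L^2(v)}\le C_F^de^{-\tau\kappa_j}\|P\|$. The upper bound follows from the min-max principle.

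For the lower bound let $j\le\dim U$, and let $\ell\le C\eta N$ be the codimension of $U$ in $E'$. The intersection of $U$ with the span of $e_1,\dots,e_{j+\ell}$ has dimension at least $j$. For $u$ in this intersection,
\[
\|P_u\circ F\|_{L^2(v)}\ge\|u\|_{L^2(v)}\ge e^{-\tau\kappa_{j+\ell}-o(R)}\|P_u\|.
\]
Finally, $\kappa_{j+\ell}-\kappa_j=o(R)$ by Weyl's law.
\end{proof}

\section{The equilibrium measure and density recovery}\label{sec:density}

{\bf Assumptions.} Throughout this section $F$ is an embedding for which the conclusions of Theorem~\ref{thm:spectral} hold. This is almost surely the case on the event that \eqref{eq:model} is an embedding. The measure is $\mu=f\lambda$, with $f$ continuous and positive on all of $\calZ$. The exponential map $\exp_x$, the distance $\dist$, the balls, and the norms on tangent spaces are those of $g$.

\subsection{Asymptotics of the classical kernel}

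\begin{theorem}[CD asymptotics]\label{thm:CD}
There is a set $\calZ_0\subset\calZ$ of full measure, independent of $f$, such that for every $x\in\calZ_0$
\[
\lim_{d\to\infty}\frac{K_d^\mu(x,x)}{N_d}=\frac{\omega(x)}{f(x)} .
\]
Moreover, in $L^2_{\rm loc}$ as a function of $(a,a')\in T_x\calZ\times T_x\calZ$,
\[
\lim_{d\to\infty}\frac{K_d^\mu\big(\exp_x(a/R_d),\exp_x(a'/R_d)\big)}{K_d^\mu(x,x)}
=\frac1{|\mathscr B^m|}\int_{|\zeta|\le1}e^{i\langle\zeta,a-a'\rangle}d\zeta .
\]
\end{theorem}

For curves the second limit is the sine kernel $\sin(a-a')/(a-a')$.

\begin{proof}
Unmarked norms are those of $L^2(v)$. Put
\[
k_{y,d}=K_d^v(y,\cdot),\qquad s_{y,d}=S_{R_d}(y,\cdot),\qquad b_d(y)=N_d^{-1}\|k_{y,d}-s_{y,d}\|^2 .
\]

\medskip\noindent
\emph{Step 1: The set $\calZ_0$.} Theorem~\ref{thm:spectral}(2) says that $\int b_d\,dv\le Cd^{-\delta}$. Let $b_d^*(x)$ be the supremum of the averages of $b_d$ over balls centered at $x$. Since $b_d$ is continuous, $b_d\le b_d^*$. For $d_i=\lceil i^{4/\delta}\rceil$, the Hardy-Littlewood inequality gives
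\[
v\{b^*_{d_i}>d_i^{-\delta/2}\}\le Ci^{-2}.
\]
So $b^*_{d_i}\to0$ on a set $\calZ_0$ of full measure.

Let $d_i\le d\le d_{i+1}$. The spaces $V_d$ are nested, so $\|k_{y,d}-k_{y,d_i}\|\le\|k_{y,d_{i+1}}-k_{y,d_i}\|$. The same holds for $s_{y,d}$. Moreover, by \eqref{eq:weyl} and $d_{i+1}/d_i\to1$,
\[
\|s_{y,d_{i+1}}-s_{y,d_i}\|^2=S_{R_{d_{i+1}}}(y,y)-S_{R_{d_i}}(y,y)=o(N_d)
\]
uniformly in $y$. The triangle inequality now gives $b_d\le C(b_{d_i}+b_{d_{i+1}})+o(1)$ uniformly. Hence $b_d^*\to0$ on $\calZ_0$ along all degrees.

\medskip\noindent
\emph{Step 2: Changing the measure.} By \eqref{eq:weyl}, \eqref{eq:scaling} and Plancherel's theorem, the proportion of $\|s_{y,d}\|^2$ carried by the ball of radius $A/R_d$ about $y$ converges uniformly in $y$, and its limit tends to $1$ as $A\to\infty$. So for every continuous $\psi$,
\begin{equation}\label{eq:concentration}
\|(\psi-\psi(y))\,s_{y,d}\|^2=o(N_d)\qquad\text{uniformly in }y.
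\end{equation}
Let $h=d\mu/dv=f/(v(M)\,\omega)$. The function $K_d^\mu(y,\cdot)$ is the $L^2(\mu)$-projection of $k_{y,d}/h$ onto $V_d$, and this projection fixes $k_{y,d}/h(y)$. Therefore
\[
\Big\|K_d^\mu(y,\cdot)-\frac{k_{y,d}}{h(y)}\Big\|\le C\Big\|\Big(\frac1h-\frac1{h(y)}\Big)k_{y,d}\Big\| .
\]
Replacing $k_{y,d}$ by $s_{y,d}$ on both sides and using \eqref{eq:concentration}, we get
\begin{equation}\label{eq:compare}
\Big\|K_d^\mu(y,\cdot)-\frac{s_{y,d}}{h(y)}\Big\|^2\le N_d\big(Cb_d(y)+o(1)\big)\qquad\text{uniformly in }y.
\end{equation}

\medskip\noindent
\emph{Step 3: The limits.} Let $x\in\calZ_0$. By \eqref{eq:compare}, \eqref{eq:concentration} and \eqref{eq:weyl},
\[
K_d^\mu(x,x)=\int K_d^\mu(x,\cdot)^2h\,dv=\frac{S_{R_d}(x,x)}{h(x)}+o(N_d)=N_d\Big(\frac{\omega(x)}{f(x)}+o(1)\Big).
\]
Next integrate \eqref{eq:compare} over the ball $\mathscr B$ of radius $A/R_d$ about $x$, whose volume is $O(1/N_d)$. Since $b_d^*(x)\to0$,
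\[
\iint_{\mathscr B\times\mathscr B}\Big|K_d^\mu(y,z)-\frac{S_{R_d}(y,z)}{h(y)}\Big|^2dv(y)\,dv(z)\longrightarrow0 .
\]
After the change of variables $y=\exp_x(a/R_d)$, $z=\exp_x(a'/R_d)$, the second claim follows from \eqref{eq:scaling}.
\end{proof}

Thus $v/v(M)$ plays the role of the equilibrium measure. It is the normalized Monge-Amp\`ere measure of $\rho$, that is, the equilibrium measure of $M$ relative to the tube on which $F$ is holomorphic. Theorem~\ref{thm:CD} shows that it is determined by the set $\calZ$. The dependence on $\calZ$ is, however, very far from continuous.

\begin{corollary}[Every equilibrium density occurs]\label{cor:any}
Let $M\subset\R^n$ be a compact connected analytic submanifold without boundary, of dimension $1\le m<n$. Let $\nu$ be a probability measure on $M$ with a positive analytic density. There are analytic embeddings $F$, arbitrarily close to the inclusion in $C^\infty$, such that \eqref{eq:classical} holds almost everywhere on $F(M)$, for all continuous positive $f$, with $\omega\lambda=F_*\nu$. In particular,
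\[
K_d^{F_*\nu}(x,x)/N_d\longrightarrow1\qquad\text{for almost every }x\in F(M).
\]
\end{corollary}

\begin{proof}
Multiply the induced metric by a positive analytic function so that its volume measure becomes $\nu$. Then apply Example~\ref{ex:deform} and Theorem~\ref{thm:CD}.
\end{proof}

In the last display the limit is the same for every $\nu$, so it says nothing about the density. We now show that the mollified kernel does not have this defect.

\subsection{Density recovery with local support mollifiers}

Let $\phi\ge0$ be a continuous function on $\R^n$ with compact support and $\phi(0)>0$. For $x,y\in\calZ$ put $\phi_{x,\epsilon}(y)=\phi((y-x)/\epsilon)$. Let $\widehat\phi_x$ be the Fourier transform of the restriction of $\phi$ to the linear subspace $T_x\calZ\subset\R^n$, endowed with the inner product $g_x$. Define
\[
\Theta_x(t)=\frac{\int_{|\zeta|\le t}|\widehat\phi_x(\zeta)|^2d\zeta}{\int|\widehat\phi_x(\zeta)|^2d\zeta},\qquad0\le t\le\infty .
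\]

\begin{theorem}[Sharp threshold for density recovery]\label{thm:MCD}
Let $x\in\calZ_0$. If $d\to\infty$ and $\epsilon\to0$ with $\epsilon R_d\to t\in[0,\infty]$, then
\[
\calD_d^\mu(\phi_{x,\epsilon})\longrightarrow\frac{\Theta_x(t)}{f(x)} .
\]
Consequently, for a sequence $\epsilon_d\to0$, the estimator $\calD_d^\mu(\phi_{x,\epsilon_d})$ converges to $1/f(x)$ if and only if $\epsilon_d\,d^{n/m}\to\infty$.
\end{theorem}

\begin{proof}
Suppose first that $0<t<\infty$. Let $\vartheta=d\lambda/dv$, so that $d\mu/dv=f\vartheta$. Since $N_d=c_gR_d^m$, Theorem~\ref{thm:CD} gives
\[
\epsilon^mK_d^\mu(\exp_x\epsilon a,\exp_x\epsilon a')\longrightarrow\frac{1}{(2\pi)^mf(x)\vartheta(x)}\int_{|\zeta|\le t}e^{i\langle\zeta,a-a'\rangle}d\zeta\qquad\text{in }L^2_{\rm loc}.
\]
Because $F$ is an embedding, $\phi_{x,\epsilon}$ is supported in a ball of radius $C\epsilon$ about $x$. On this ball $\phi_{x,\epsilon}(\exp_x\epsilon a)\to\phi(a)$ uniformly. Therefore
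\[
\epsilon^{-m}\iint\phi_{x,\epsilon}(y)\phi_{x,\epsilon}(z)K_d^\mu(y,z)\,d\lambda(y)\,d\lambda(z)\longrightarrow\frac{\vartheta(x)}{(2\pi)^mf(x)}\int_{|\zeta|\le t}|\widehat\phi_x|^2d\zeta .
\]
By Plancherel's theorem, $\epsilon^{-m}\|\phi_{x,\epsilon}\|_{L^2(\lambda)}^2\to(2\pi)^{-m}\vartheta(x)\int|\widehat\phi_x|^2d\zeta$. Dividing the two limits proves the claim.

If $t=0$ or $t=\infty$, fix $t'\in(0,\infty)$ and choose degrees $d'$ with $\epsilon R_{d'}\to t'$. By the monotonicity in Lemma~\ref{lem:basic}, the number $\Theta_x(t')/f(x)$ bounds the upper limit from above when $t=0$, and the lower limit from below when $t=\infty$. Now let $t'\to t$. For $t=\infty$, the matching upper bound is also in Lemma~\ref{lem:basic}.

Finally, $\widehat\phi_x$ is a nonzero entire function, so $\Theta_x(t)<1$ for finite $t$. The last assertion follows by passing to subsequences.
\end{proof}

\subsection{Convergence rates with algebraic mollifiers}

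For $x\in\calZ$, let $\psi_{x,d}$ minimize
\begin{equation}\label{eq:variance}
\frac{\int\|y-x\|^2\psi(y)^2\,d\lambda(y)}{\int\psi(y)^2\,d\lambda(y)}
\end{equation}
among the nonzero $\psi\in V_d$ that are nonnegative on $\calZ$. The norm here is Euclidean, so the definition uses neither $f$ nor $g$.

\begin{theorem}[Density recovery with algebraic mollifiers]\label{thm:rate}
For almost every $x\in\calZ$ the following holds. If $f$ is positive and H\"older continuous of order $s\in(0,1]$, then
\[
\calD_d^\mu(\psi_{x,d})=\frac1{f(x)}+O(d^{-sn/m}),
\]
with an implied constant that may depend on $\calZ$, $x$ and $f$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic} and Jensen's inequality, it suffices to show that the minimum of \eqref{eq:variance} is $O(R_d^{-2})$.

Let $u_x$ be the $L^2(v)$-projection of $s_x=S_{R_d}(x,\cdot)$ onto $U_d$. Then
\[
\int\|s_x-u_x\|_{L^2(v)}^2\,dv(x)=\dim E_{R_d}-\dim U_d\le Cd^{-\delta}N_d .
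\]
By the Borel-Cantelli lemma, for almost every $x$ we have $\|s_x-u_x\|_{L^2(v)}^2\le d^{-\delta/2}N_d$ whenever $d$ is a large power of two. By \eqref{eq:weyl}, the elements of $E_{R_d}$ satisfy $\sup|u|\le CN_d^{1/2}\|u\|_{L^2(v)}$. Theorem~\ref{thm:spectral}(1) therefore gives $p\in V_d$ with $\sup|p-s_x/N_d|\le Cd^{-\delta/4}$.

By Theorem~\ref{thm:Hormander}, $p\ge c$ on the ball of radius $c/R_d$ about $x$, and
\[
|p(y)|\le C\big(1+R_d\dist(x,y)\big)^{-1}+Cd^{-\delta/4}.
\]
Fix an integer $A\ge3n/\delta$ and take $\psi=p^{2A}\in V_{2Ad}$. The denominator of \eqref{eq:variance} is at least $cR_d^{-m}$. The numerator is at most $CR_d^{-m-2}+Cd^{-3n}\le CR_d^{-m-2}$. This proves the bound in the degrees $2A\cdot2^i$. The other degrees follow because the minimum is nonincreasing in $d$.
\end{proof}

For a $C^1$ density on a small random deformation of the sphere in $\R^3$, the rate is $d^{-3/2}$ at almost every point. The uniform rate obtained in \cite{BHV} on the sphere itself is $d^{-2/3}$.

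\begin{remark}[Optimality of the exponent]
Take $2N_{2d}$ disjoint bumps $\beta_i$ on $\calZ$, of height one and radius $r\asymp d^{-n/m}$. Consider the vectors $(a_i)$ with $|a_i|\le1$ such that $u=\sum a_i\beta_i$ is orthogonal to $V_{2d}$ in $L^2(\lambda)$. An extreme point of this set has at least $N_{2d}$ coordinates equal to $\pm1$. The densities $1\pm r^su$ then have bounded H\"older norms of order $s$ and the same moments up to degree $2d$. They differ by at least $r^s$ on a set whose measure is bounded below independently of $d$.
\end{remark}

\begin{remark}[Scope]
The results concern exact moments. By Theorem~\ref{thm:spectral}(3), the monomial moment matrix has condition number at least $\exp(c\,d^{n/m})$, and we claim no numerical stability. We do not know whether the exceptional null sets of points are empty, and we have not tried to optimize $\delta$.
\end{remark}

\appendix

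\section{An interpolation lemma}\label{app:lattice}

Let $\calT=\C[t_1,\dots,t_m]/(t_1,\dots,t_m)^k$, whose dimension is about $k^m/m!$. The lemma says that polynomials can be mapped onto $\calT^J$ almost as soon as the dimensions allow it.

\begin{lemma}\label{lem:lattice}
There is $C_0=C_0(m,n)$ with the following property. If the positive integers $J,k,d$ satisfy
\[
\frac{Jk^m}{m!}\le\big(1-C_0J^{-1/n}-C_0k^{-1/n}\big)\frac{d^n}{n!},
\]
then there is $a\in(\calT^J)^n$ such that $P\mapsto P(a)$ maps $\calP_d$ onto $\calT^J$.
\end{lemma}

\begin{proof}
For large $C_0$ the hypothesis forces $J$ and $k$ to be large. Write $\Sigma_b=\{\beta\in\Z_{\ge0}^m:|\beta|\le b\}$.

\medskip\noindent
\emph{Step 1: Folding a prism onto a simplex.} Let $L$ be a large integer and $I=\{0,\dots,L-2\}$. For every positive integer $r$, the numbers $p_i=1+(r+i)\,m!$ with $1\le i\le m$ are pairwise coprime. Choose $r$ maximal with $p_1\cdots p_m\le L-1$. Then $p_1\ge L^{1/m}-C$.

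The linear map $(\beta',j)\mapsto(p_i\beta'_i-j)_{i\le m}$ sends $\Sigma_b\times I$ to a set containing $\Sigma_{p_1b-mL}$. Indeed, given $\beta\in\Sigma_{p_1b-mL}$, the Chinese remainder theorem provides $j\in I$ such that $p_i$ divides $\beta_i+j$ for every $i$. The vector with coordinates $(\beta_i+j)/p_i$ then lies in $\Sigma_b$.

Repeating this $n-m$ times, we obtain a linear map $\Z^n\to\Z^m$ under which the image of $\Sigma_{L-m-1}\times I^{n-m}$ contains $\Sigma_b$ for some $b\ge L^{n/m}(1-CL^{-1/m})$. We can thus fix an integer $L\le k^{m/n}(1+Ck^{-1/n})$ for which $b\ge k$.

\medskip\noindent
\emph{Step 2: Cutting the exponents into prisms.} The simplex $\{\alpha\in\R_{\ge0}^n:|\alpha|\le d\}$ contains $\binom{\lfloor d/L\rfloor}{n}$ cubes of the grid $L\Z^n$. The hyperplanes $\alpha_i-\alpha_j\in L\Z$, for $i<j\le m$, cut each cube into $m!$ open prisms. For large $C_0$ the hypothesis gives $d/L\ge(n!J/m!)^{1/n}+n$, so there are at least $J$ prisms. Choose $J$ of them.

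The lattice points of each open prism form a copy of $\Sigma_{L-m-1}\times I^{n-m}$ under an affine unimodular map. By Step 1, the $i$th prism contains a set $A_i$ of lattice points which some linear map $\Lambda_i:\Z^n\to\Z^m$ sends bijectively onto a translate of $\Sigma_{k-1}$. The elements $1+t_j$ are units of $\calT$. So there is $a^{(i)}\in\calT^n$ with $(a^{(i)})^\alpha=(1+t)^{\Lambda_i\alpha}$ for all $\alpha$. The powers with $\alpha\in A_i$ form a basis of $\calT$.

\medskip\noindent
\emph{Step 3: Decoupling the prisms.} Let $\Psi$ be the sum of the absolute values of affine functions defining the finitely many grid and cutting hyperplanes that meet the simplex. On the $i$th prism, $\Psi$ equals an affine function $\Psi_i$. On the other open prisms, $\Psi_i<\Psi$.

For $T>0$, multiply the $l$th coordinate of $a^{(i)}$ by $T^{\partial_l\Psi_i}$, and assemble the results into $a\in(\calT^J)^n$. Consider the square matrix whose columns are the $a^\alpha$ with $\alpha\in A_1\cup\dots\cup A_J$. Multiply its $i$th block of rows by $T^{\Psi_i(0)}$, and its column $\alpha$ by $T^{-\Psi(\alpha)}$. The entries in block $i$ and column $\alpha$ are now those of $T^{\Psi_i(\alpha)-\Psi(\alpha)}(1+t)^{\Lambda_i\alpha}$. As $T\to\infty$, the matrix tends to a block diagonal matrix, which is invertible by Step 2. So it is invertible for large $T$.
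\end{proof}

\section{Grauert tubes, the spectral function and Gaussian polynomials}\label{app:facts}

We normalize $dd^c$ so that $(dd^c\log|t|)^m$ is the unit mass at the origin of $\C^m$.

\begin{theorem}[\cite{GS,LS}]
For some $\tau_0>0$, the analytic continuation $(x,a)\mapsto\exp_x(ia)$ identifies $\{a\in TM:|a|<\tau_0\}$ with a Stein complexification $M_{\tau_0}$ of $M$. The function $\rho=|a|$ is plurisubharmonic, its square is smooth and strictly plurisubharmonic, and $(dd^c\rho)^m=0$ off $M$.
\end{theorem}

By Stokes' theorem, the mass of $(dd^c\rho)^m$ on $M_r$ does not depend on $r$ and equals $r^{-m}\int_{M_r}(dd^c\rho^2/2)^m$. In complexified local coordinates, $\rho^2=g_{\operatorname{Re}z}(\operatorname{Im}z,\operatorname{Im}z)+O(|\operatorname{Im}z|^3)$. Letting $r\to0$ gives
\begin{equation}\label{eq:mass}
\int_{M_r}(dd^c\rho)^m=m!\,(2\pi)^{-m}|\mathscr B^m|\,v(M)=m!\,c_g .
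\end{equation}

Let $\tau_2<\tau_0$. Let $(u_j)$ be an orthonormal basis of the holomorphic functions in $L^2(M_{\tau_2},e^{-2q\rho})$, for a fixed smooth volume form. On each compact subset of $M_{\tau_2}$ and for large $q$,
\begin{equation}\label{eq:bergman}
q^{-C}e^{2q\rho}\le\sum_j|u_j|^2\le q^Ce^{2q\rho}.
\end{equation}
This is Demailly's estimate \cite{Demailly}. The upper bound is the mean value inequality on balls of radius $1/q$, as $\rho$ is locally Lipschitz. For the lower bound, embed $M_{\tau_0}$ in $\C^\nu$ and take a bounded pseudoconvex neighborhood of $\overline{M_{\tau_2}}$ with a holomorphic retraction into $M_{\tau_0}$. Extend from a point by the Ohsawa-Takegoshi theorem \cite{OT}, and apply the mean value inequality again.

\begin{theorem}[Boutet de Monvel \cite{BdM}; proofs in \cite{Stenzel,Zelditch}]\label{thm:BdM}
After decreasing $\tau_0$, the following holds for $0<\tau<\tau_0$. Analytic continuation is an isomorphism from $\mathscr H_\tau$ onto the space of holomorphic functions on $M_\tau$ whose boundary values lie in the Sobolev space of order $m+(m-1)/4$.
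\end{theorem}

This order exceeds half the dimension of $\partial M_\tau$. Hence $\sup_{M_\tau}|u|\le C\|u\|_\tau$ and $\|uw\|_\tau\le C\|u\|_\tau\|w\|_\tau$.

\begin{theorem}[Local Weyl law \cite{Hormander}]\label{thm:Hormander}
Uniformly in $x,y\in M$, as $R\to\infty$,
\begin{equation}\label{eq:weyl}
S_R(x,x)=\frac{c_gR^m}{v(M)}+O(R^{m-1}),\qquad|S_R(x,y)|\le\frac{CR^m}{1+R\dist(x,y)} .
\end{equation}
Moreover, uniformly in $x$ and in bounded $a,a'\in T_xM$,
\begin{equation}\label{eq:scaling}
R^{-m}S_R\big(\exp_x(a/R),\exp_x(a'/R)\big)\longrightarrow(2\pi)^{-m}\int_{|\zeta|\le1}e^{i\langle\zeta,a-a'\rangle}d\zeta .
\end{equation}
\end{theorem}

\begin{theorem}[Carbery-Wright \cite{CW}]\label{thm:CW}
There is an absolute constant $C$ with the following property. If $\Phi$ is a nonzero real polynomial of degree at most $D\ge1$ in a standard Gaussian vector of any dimension, then for all $\varepsilon>0$
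\[
\mathbb P\big(|\Phi|\le\varepsilon^D(\mathbb E\,\Phi^2)^{1/2}\big)\le CD\varepsilon .
\]
\end{theorem}

\begin{thebibliography}{99}
\small
\bibitem{BHV} L. Bentancur, D. Henrion, M. Velasco. Mollified Christoffel-Darboux kernels and density recovery on varieties. arXiv:2603.09462, 2026.
\bibitem{BBW} R. Berman, S. Boucksom, D. Witt Nystr\"om. Fekete points and convergence towards equilibrium measures on complex manifolds. \emph{Acta Math.} 207, 2011.
\bibitem{BO} R. Berman, J. Ortega-Cerd\`a. Sampling of real multivariate polynomials and pluripotential theory. \emph{Amer. J. Math.} 140, 2018.
\bibitem{BdM} L. Boutet de Monvel. Convergence dans le domaine complexe des s\'eries de fonctions propres. \emph{C. R. Acad. Sci. Paris} 287, 1978.
\bibitem{CW} A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.
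\bibitem{CP} D. Coman, E. A. Poletsky. Transcendence measures and algebraic growth of entire functions. \emph{Invent. Math.} 170, 2007.
\bibitem{CY} G. Comte, Y. Yomdin. Zeroes and rational points of analytic functions. \emph{Ann. Inst. Fourier} 68, 2018.
\bibitem{Demailly} J.-P. Demailly. Regularization of closed positive currents and intersection theory. \emph{J. Algebraic Geom.} 1, 1992.
\bibitem{Draisma} J. Draisma. A tropical approach to secant dimensions. \emph{J. Pure Appl. Algebra} 212, 2008.
\bibitem{Dumnicki} M. Dumnicki. Cutting diagram method for systems of plane curves with base points. \emph{Ann. Polon. Math.} 90, 2007.
\bibitem{GS} V. Guillemin, M. Stenzel. Grauert tubes and the homogeneous Monge-Amp\`ere equation. \emph{J. Differential Geom.} 34, 1991.
\bibitem{Hormander} L. H\"ormander. The spectral function of an elliptic operator. \emph{Acta Math.} 121, 1968.
\bibitem{Huang} X. Huang. Polynomial spaces are locally Paley-Wiener: spectral geometry and sampling redundancy. arXiv:2611.25844, 2026.
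\bibitem{HSY} B. R. Hunt, T. Sauer, J. A. Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.} 27, 1992.
\bibitem{Izumi} S. Izumi. Spaces of polynomial functions of bounded degrees on an embedded manifold and their duals. arXiv:1102.2813, 2011.
\bibitem{KL} A. Kro\'o, D. S. Lubinsky. Christoffel functions and universality in the bulk for multivariate orthogonal polynomials. \emph{Canad. J. Math.} 65, 2013.
\bibitem{Lasserre} J. B. Lasserre. A modified Christoffel function and its asymptotic properties. \emph{J. Approx. Theory} 295, 2023.
\bibitem{LPP} J. B. Lasserre, E. Pauwels, M. Putinar. \emph{The Christoffel-Darboux Kernel for Data Analysis}. Cambridge University Press, 2022.
\bibitem{LS} L. Lempert, R. Sz\H{o}ke. Global solutions of the homogeneous complex Monge-Amp\`ere equation and complex structures on the tangent bundle of Riemannian manifolds. \emph{Math. Ann.} 290, 1991.
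\bibitem{Lubinsky} D. S. Lubinsky. A new approach to universality limits involving orthogonal polynomials. \emph{Ann. of Math.} 170, 2009.
\bibitem{MNT} A. M\'at\'e, P. Nevai, V. Totik. Szeg\H{o}'s extremum problem on the unit circle. \emph{Ann. of Math.} 134, 1991.
\bibitem{Nivoche} S. Nivoche. Proof of a conjecture of Zahariuta concerning a problem of Kolmogorov on the $\epsilon$-entropy. \emph{Invent. Math.} 158, 2004.
\bibitem{OT} T. Ohsawa, K. Takegoshi. On the extension of $L^2$ holomorphic functions. \emph{Math. Z.} 195, 1987.
\bibitem{Poletsky} E. A. Poletsky. Approximation of plurisubharmonic functions by multipole Green functions. \emph{Trans. Amer. Math. Soc.} 355, 2003.
\bibitem{Sadullaev} A. Sadullaev. An estimate for polynomials on analytic sets. \emph{Math. USSR-Izv.} 20, 1983.
\bibitem{Stenzel} M. Stenzel. On the analytic continuation of the Poisson kernel. \emph{Manuscripta Math.} 144, 2014.
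\bibitem{Totik} V. Totik. Asymptotics for Christoffel functions for general measures on the real line. \emph{J. Anal. Math.} 81, 2000.
\bibitem{Zelditch} S. Zelditch. Pluri-potential theory on Grauert tubes of real analytic Riemannian manifolds, I. \emph{Proc. Sympos. Pure Math.} 84, 2012.
\end{thebibliography}

\end{document}
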